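# Can the Sleeping Server Starve a User? Phase Locking in Sleep-Wake Server Systems with Periodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sleep-wake server shared by Poisson sources gives every user a finite Age of Information (AoI). We show that this fails for periodic sources, even when the periods are incommensurate. We study a bufferless server that sleeps after every packet, wakes after $N\ge3$ arrivals, and has constant setup and processing times $U$ and $H$. Two sources have periods $1$ and $P\ge U+H+1$. If $U\ge1$, then for every $N$ at least a fraction $1/(4(U+H+2))$ of all periods $P$ leave the second user with only finitely many updates, from every initial phase. If $U,H>0$ and $U+H<1$, such starvation occurs for some irrational $P$ if and only if $2U+H>1$. For a uniformly random server with a long cycle and a random period, the starvation probability is at least $1/12-o(1)$. Under explicit conditions, starvation survives jitter and any number of sparse additional sources. Finally, we give three changes to the server that keep every age bounded when the parameters are rationally independent.

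## I. Introduction

### A. Motivations

Servers that process sensor data can save energy by sleeping between updates. Xu, Wu, Huang and Sun [1] determined what this costs in freshness when several sources share one bufferless server. Under their N-policy, the server counts arrivals while asleep and wakes at the $N$th. It then goes through a setup period, during which each new packet replaces the stored one. They give finite closed-form expressions for the AoI and the Peak AoI (PAoI) of every user.

Their sources are Poisson, partly as an approximation to other sampling schemes. Cameras and control loops, however, usually sample periodically. One would expect this to matter only for periods in simple ratios, since independent clocks drift through all relative phases. But the N-policy server has no clock of its own. Each packet it counts advances its next wake-up, so a source can pull the server into step with itself. This raises three questions:

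- Can a periodic source be locked out forever, although the server never looks at where a packet comes from?
- Does this need a coincidence among the parameters, or does it happen for a positive fraction of them?
- Which part of the sleep-wake strategy is responsible?

### B. Key Contributions

Except where more sources are mentioned, the results concern two sources, constant $U$ and $H$, and a server that sleeps after every packet with $N\ge3$. The first three also assume $P\ge U+H+1$.

- *Exact model.* We reduce the system to a map of a circle. For irrational $P$, a finite computation decides whether user 2 is starved from every initial phase.
- *Starvation is not exceptional.* For $U\ge1$ we give explicit intervals of starved periods, whose density does not vanish as $N\to\infty$. We also prove the bound $1/12-o(1)$ for a random server with a long cycle.
- *A sharp threshold.* For $U,H>0$ with $U+H<1$, starvation at irrational periods is possible exactly when $2U+H>1$.
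- *Robustness.* With a long enough setup, a locked source stays starved under limited jitter and sparse additional sources.
- *Cause and remedies.* For generic parameters, starvation needs both counting and replacement during setup. Removing either one prevents it.

Section II reviews earlier work and Section III gives the model. Section IV derives the circle map. Section V shows when starvation occurs, and Section VI shows how to prevent it. Section VII gives an example and Section VIII concludes.

## II. Related Work

### A. Freshness in Sleep-Wake Systems

The closest work is [1], whose server we use. Huang and Gong [2], [3] compare wake-up rules and packet management for one and for several sources. These analyses assume Poisson arrivals. The source of a counted packet is then independent of the server's state, which rules out the effect studied here.

### B. Periodic Traffic

The AoI of periodic sources has been studied in networks whose stages all run on fixed clocks [4], and through network calculus [5]. Floyd and Jacobson [6] showed that phase effects can make a drop-tail gateway discriminate severely between connections. Their sources are clocked by the gateway's own acknowledgments. Our sources run freely, and it is the server that adapts. The mechanism resembles the locking of integrate-and-fire oscillators [7]. We know of no earlier starvation result for sleep-wake servers.

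### C. Double Rotations

Our circle map is a double rotation [8], a special interval translation map [9]. Almost every double rotation reaches its attractor in finitely many steps [10], and the exceptions have Hausdorff dimension less than three [11]. Our maps lie in a null set of that parameter space, so we prove this property directly, in the spirit of [9]. It is known that a discontinuity falling into a gap of the image produces a rotation [11, Lemma 8], and the towers in Appendix E iterate this observation. The new task is to decide whether the attractor misses the phases at which a packet is processed, and to measure how often it does.

## III. System Model

### A. Queueing System

Source 1 generates a packet at every integer time. Source 2 has period $P$ and is switched on at an arbitrary time in the running system. The server repeats the following cycle from [1].

1. It sleeps until $N\ge3$ packets have arrived. The $N$th packet is the *trigger*.
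2. It sets up for a time $U\ge0$, keeping only the latest packet.
3. It processes that packet for a time $H>0$, rejecting all arrivals.

This is the N-policy with sleeping probability one. By [1, Corollary 5], that choice minimizes energy in the Poisson model when setup draws no more power than idling. Write
$$D=U+H,\qquad J=\lfloor D\rfloor,\qquad d=D-J,\qquad L=N+J .$$
With source 1 alone, the server wakes every $L$ time units.

Ties are resolved as follows. A source-1 packet at the very end of a setup or processing period belongs to that period. A source-2 packet, and everything it triggers, is treated as occurring an instant late.

### B. Information Freshness Metrics

The age of user $i$ is the time since the generation of the latest packet delivered to that user. The AoI is its time average, and the PAoI is the average of its peaks. A user is *starved* if only finitely many of its packets are ever processed. The AoI of a starved user is infinite.

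## IV. Queueing Analysis

### A. The Phase Map

Suppose source 2 were switched off just before its $n$th packet, which arrives at time $s_n$. The server's future wake-ups would then be integers in one residue class $w$ modulo $L$. We call $x_n=s_n-w$ the *phase* of the packet. It lies on the circle $C=\mathbb R/L\mathbb Z$.

**Lemma 1.** *Let $P\ge D+1$. Then $x_{n+1}=F(x_n)$, where*
$$F(x)=x+P+1-\mathbf 1_{[-d,\,D)}(x)\pmod L .$$
*The $n$th packet is processed if and only if $x_n$ lies in*
$$S=[-1,-U)\cup[\lfloor U\rfloor,U),$$
*where the first arc is empty if $U\ge1$.*

*Proof:* See Appendix A.

We call $[-d,D)$ the *window*. A packet outside the window advances the server by one time unit, and a packet inside it does not. This feedback pushes the phases toward $-d$ from both sides.

### B. A Finite Test for Starvation

**Theorem 2.** *Let $P\ge D+1$ be irrational. The decreasing sets $F^n(C)$ are eventually equal to a finite union $A$ of half-open arcs. From each initial phase, user 2 either is starved or has bounded age. User 2 is starved from every initial phase if and only if $A\cap S=\emptyset$.*

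*Proof:* See Appendix B.

## V. Occurrence of Starvation

### A. Setup of at Least One Period of Source 1

**Theorem 3.** *Let $U\ge1$ and $P\ge D+1$. Suppose that*
$$q(P+1)=rL+a$$
*for coprime integers $r,q$ with $1\le q\le L/(D+2)$ and some $a\in(0,1)$. Then, from every initial phase, user 2 receives at most $\lceil (U-\lfloor U\rfloor)/(1-a)\rceil$ packets in total.*

*Proof:* See Appendix C.

The server settles into $r$ cycles for every $q$ packets of source 2. These packets may wake the server, but a source-1 packet always replaces them before the setup ends. The condition on $P$ is open, so irrationality gives no protection. Let $\varphi$ denote Euler's function.

**Corollary 4.** *Let $U\ge1$.*

*(a) For every $N\ge3$, the periods $P\ge D+1$ that starve user 2 from every initial phase have density at least*
$$\frac1L\sum_{q\le L/(D+2)}\frac{\varphi(q)}q\;\ge\;\frac1{4(D+2)} .$$
*The left side tends to $6/(\pi^2(D+2))$ as $N\to\infty$.*

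*(b) For every irrational $P>D+1$, the thresholds $N$ that starve user 2 from every initial phase have lower density at least $1/(4(D+2))$.*

*Proof:* See Appendix C.

Part (b) matters for design. The threshold $N$ is the parameter tuned in [1], and here a positive fraction of its values give an infinite AoI.

### B. A Sharp Threshold for Fast Servers

A server with $U+H<1$ completes setup and processing within one period of source 1. It can still starve a user, even with an arbitrarily short setup.

**Theorem 5.** *Let $U,H>0$, $U+H<1$ and $P\ge D+1$.*

*(a) If $2U+H>1$, then user 2 is starved from every initial phase whenever*
$$P\equiv-1-\varepsilon\pmod N,\qquad 0<\varepsilon<\min\Big\{H,\ \tfrac{2U+H-1}2\Big\}.$$

*(b) If $2U+H\le1$, then user 2 has bounded age for every irrational $P$ and every initial phase.*

*Proof:* See Appendix D.

The mechanism in (a) differs from that of Theorem 3. The phase keeps travelling around the circle, but the feedback makes it jump over $S$ on every lap.

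### C. A Typical Server

The bound in Corollary 4 weakens as $D$ grows. The jumping mechanism gives an absolute constant on average.

**Theorem 6.** *Fix an integer $L\ge4$. Choose $(U,D)$ uniformly in the triangle $0<U<D<L-2$, and put $H=D-U$ and $N=L-\lfloor D\rfloor$. Choose $P$ independently and uniformly in $[L,2L)$. Then user 2 is starved from every initial phase with probability at least $\frac1{12}-O(1/L)$.*

*Proof:* See Appendix E.

### D. Jitter and Additional Sources

The next result allows $k\ge2$ sources and varying times. Source 1 still arrives at the integers, and no two packets arrive simultaneously.

**Theorem 7.** *Let $N\ge3$, let $J$ be an integer, and put $L=N+J$. Let $\beta\ge0$ and $0\le\delta\le1$. Assume that:*

1. *the setup and processing times of cycle $n$ satisfy $U_n\ge\beta+3$ and $\lfloor U_n+H_n\rfloor=J$;*
2. *the inter-arrival times of source 2 lie in $[L-1,L-\delta]$;*
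3. *sources $3,\dots,k$ together generate at most $\beta+\delta t/L$ packets in any interval of length $t$.*

*If a source-2 packet is ever the trigger, then neither it nor any later source-2 packet is processed.*

*Proof:* See Appendix F.

Within these limits, the times may be random or adversarial, and the timing errors of source 2 may accumulate. Periodic additional sources of total rate at most $\delta/L$ satisfy condition 3 with $\beta=k-2$. So for every $k$, suitable servers starve a user on an open set of periods, from suitable initial phases.

## VI. Sleep-Wake Strategies That Prevent Starvation

### A. Keeping the Trigger

Replacing the stored packet during setup makes each delivered packet fresher, by at most $U$. Giving up this gain removes starvation.

**Theorem 8.** *Suppose the server of Section III processes the trigger instead of the latest packet, as it does automatically when $U=0$. If $P>0$ is irrational and $D\notin\mathbb Z+P\mathbb Z$, then both users have bounded age from every initial phase.*

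*Proof:* See Appendix G.

### B. Removing the Feedback

The remaining two remedies work for any number of sources.

**Proposition 9.** *Let $k$ periodic sources have rationally independent rates $\lambda_1,\dots,\lambda_k$ with sum $\lambda$, and let $U$ and $H$ be constant.*

*(a) Suppose the server keeps the latest packet but sleeps for a fixed time $W\ge\min_i1/\lambda_i$. If $1/(W+D),\lambda_1,\dots,\lambda_k$ are rationally independent, then every user has bounded age.*

*(b) Suppose the server counts arrivals also while awake, wakes at every $M$th arrival with $M>\lambda D+k$, and processes the trigger. Then every user has bounded age, and the PAoI of user $i$ is exactly $M/\lambda_i+D$.*

*Proof:* See Appendix G.

For constant times and sleeping probability one, the Poisson PAoI of [1, Theorem 1] is
$$\frac{N+\lambda D}{\lambda_i}+\frac{1-e^{-\lambda U}}{\lambda}+H .$$
When $M=N+\lambda D$, strategy (b) has the same mean cycle length and matches this value to within $U$.

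## VII. Numerical Study

A 100 Hz sensor and a camera running at 24 frames per second share a server. The setup takes 15 ms, processing takes 8 ms, and $N=8$. For Poisson sources with these rates, the formulas of [1] give the camera's user an AoI of about 0.43 s and a PAoI of about 0.47 s.

In units of 10 ms we have $D=2.3$, $L=10$ and $P=25/6$. Since $2(P+1)=L+\frac13$, Theorem 3 applies. The camera's user receives at most one frame, ever. The table traces a run in which the first frame arrives at 12 ms.

| Wake-up (ms) | Trigger | Packet processed |
|---|---|---|
| 0 | sensor | camera, 12 ms |
| 90 | sensor | sensor, 100 ms |
| 178.7 | camera | sensor, 190 ms |
| 262.0 | camera | sensor, 270 ms |
| 345.3 | camera | sensor, 360 ms |
| 428.7 | camera | sensor, 440 ms |

From the third row on, the pattern repeats every 250 ms. The camera wakes the server every time and is never served again. Theorem 3 shows that every camera period strictly between 40 and 45 ms is also starved. In total it covers 15% of all periods for this server.

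## VIII. Conclusion and Future Research

With periodic sources, the N-policy can starve a user on open sets of parameters, so the Poisson formulas can be wrong by an infinite factor. For generic parameters, keeping the trigger or waking by a timer prevents this.

Our densities are lower bounds, and we have not determined the exact fraction of starved periods. For $0<U<1\le U+H$ we have the test of Theorem 2 but no closed-form criterion. Sleeping probabilities below one, and mixtures of periodic and Poisson sources, remain to be studied.

## Appendix A: Proof of Lemma 1

We show inductively that, just before each source-2 packet, the server is in the state of a server fed by source 1 alone. Shift time so that this reference server wakes at $0$, and let the packet arrive at $x\in[-1,L-1)$.

If $0\le x<D$, the packet is not counted and the schedule is unchanged. It is processed exactly when it is the last arrival of the setup, that is, when $x\in[\lfloor U\rfloor,U)$.

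If $D\le x<L-1$, the packet is counted but is not the trigger, so it is replaced. The extra count puts the server in the state that the reference server has at time $x+1$.

If $-1\le x<0$, the count is already $N-1$, so the packet is the trigger. It is processed exactly when $x+U<0$. The next sleep counts source-1 packets from time $\lfloor x+D\rfloor+1\le x+P$ onward. From that time the server agrees with a reference server that wakes at
$$\lfloor x+D\rfloor+N=L-\mathbf 1\{x<-d\}.$$

So the schedule advances by one unit exactly when $x\notin[-d,D)$. The next packet comes $P$ later, which gives $F$. ∎

The assumption $P\ge D+1$ affects the recursion only after a source-2 trigger.

## Appendix B: Proof of Theorem 2

Half-open arcs are closed on the left. An *interval exchange* is a bijection of a finite union of such arcs that is a translation on each of finitely many half-open pieces. We use two standard facts [12, Section 14.5].

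- **(E1)** Every point of a finite union of half-open arcs returns to that union within a bounded number of steps.
- **(E2)** If there are no periodic points, the domain splits into finitely many invariant sets. Each is a finite union of half-open arcs in which every forward orbit is dense.

Since $F(x)\equiv x+P\pmod1$, the map $F$ has no periodic points. Each $F^n(C)$ is a finite union of half-open arcs. Let $m_n(f)$ be the number of its points with fractional part $f\in\mathbb R/\mathbb Z$. Then
$$m_{n+1}(f)\le m_n(f),\qquad m_{n+1}(f+P)\le m_n(f).$$

Let $m$ be the minimum of $m_n(f)$ over all $n$ and $f$. For some $n_0$ it is attained on an arc $I$. As $P$ is irrational, finitely many arcs $I+jP$, $0\le j\le n_1$, cover $\mathbb R/\mathbb Z$. Hence $m_n\equiv m$ for $n\ge n_0+n_1$, and $F^n(C)$ is then a fixed set $A$.

The map $F$ sends the $m$ points of $A$ over $f$ onto the $m$ points over $f+P$. So it is an interval exchange of $A$. Every orbit enters $A$, and by (E1) an orbit that visits $A\cap S$ once does so forever with bounded gaps. Both remaining claims follow from Lemma 1. ∎

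## Appendix C: Proofs of Theorem 3 and Corollary 4

*Theorem 3.* Put $\sigma=L/q\ge D+2$, so that $P+1=r\sigma+a/q$. The arc $Z=[-2,D)$ contains the window and $S$. An orbit that never enters $Z$ is never served, so suppose $x_n\in Z$. Put
$$y=x_n-\mathbf 1\{x_n\ge-d\}\in[-2,D-1).$$
As long as the intermediate phases avoid the window,
$$x_{n+i}\equiv y+ia/q+ir\sigma,\qquad y+ia/q\in[-2,D)\qquad(1\le i\le q).$$
For $i<q$ we have $ir\sigma\equiv j\sigma\pmod L$ with $1\le j\le q-1$. Therefore
$$x_{n+i}\in[\sigma-2,\ L-\sigma+D)\subset[D,L-2),$$
which is outside $Z$. By induction on $i$, the next visit to $Z$ is
$$x_{n+q}=x_n+a-\mathbf 1\{x_n\ge-d\}.$$
The visits thus decrease in steps of $1-a$ until they reach $[-2,1)$, and they never leave that interval. Since $S=[\lfloor U\rfloor,U)\subset[1,D)$, the bound follows. ∎

*Corollary 4(a).* Let $Q=\lfloor L/(D+2)\rfloor$. As $L\ge J+3>D+2$, we have $Q\ge L/(2(D+2))$. Theorem 3 applies when $P+1$ lies, modulo $L$, in an arc $rL/q+(0,1/q)$ with $q\le Q$.

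There are $\varphi(q)$ such arcs for each $q$. They are disjoint, because the left endpoints for distinct fractions are at least $L/(qq')>\max\{1/q,1/q'\}$ apart. Summing over primes $p$,
$$\sum_{q\le Q}\frac{\varphi(q)}q\ge\sum_{q\le Q}\Big(1-\sum_{p\mid q}\frac1p\Big)\ge Q\Big(1-\sum_p\frac1{p^2}\Big)\ge\frac Q2 .$$
The limit follows from the classical estimate $\sum_{q\le Q}\varphi(q)/q\sim6Q/\pi^2$.

*Corollary 4(b).* Put $g=P+1$, and let $R$ be the largest integer below $g/(D+2)$. Since $g>D+2$, we have $R\ge g/(2(D+2))$.

Suppose $L$ lies, modulo $g$, in an arc $ug/r-(0,1/r)$ with $1\le r\le R$ and $\gcd(u,r)=1$. Then $qg=rL+a$ for some $q\equiv u\pmod r$ and $a\in(0,1)$. Moreover $q\le L/(D+2)$ once $L$ is large, so Theorem 3 applies.

These arcs are disjoint as in (a), and $L=N+J$ is equidistributed modulo the irrational number $g$. The lower density is therefore at least $g^{-1}\sum_{r\le R}\varphi(r)/r\ge R/(2g)$. ∎

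## Appendix D: Proof of Theorem 5

Here $L=N$, the window is $[-D,D)$, and $S=[-1,-U)\cup[0,U)$.

*Part (a).* The phase decreases by $\varepsilon$ outside the window and by $1+\varepsilon$ inside it. The complement of the window has length $N-2D>1$. So each time the orbit crosses $D$ modulo $N$, it lands in $[D-\varepsilon,D)\subset[U,D)$.

The next phase lies in $[D-1-2\varepsilon,\,D-1-\varepsilon)\subset[-U,0)$, which is again in the window. The phase after that is below $-1$, and the orbit stays in $[D-N,-1)$ until its next crossing. None of these phases is in $S$.

*Part (b).* Let $R(x)=x+P+1$ be the rotation of $C$. Put $K=[-1,D)$ and $\kappa=1+D$. Outside $K$ we have $F=R$.

Let $q_1$ be the least positive integer for which $R^{q_1}$ is a translation by some $u\in(0,\kappa)$. Let $q_2$ be the least for which $R^{q_2}$ is a translation by some $-\ell\in(-\kappa,0)$. The three-gap theorem [13] states that $u+\ell\ge\kappa$, and that the first return of $y\in K$ under $R$ is

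- $y+u$, at time $q_1$, if $y+u<D$;
- $y-\ell$, at time $q_2$, if $y-\ell\ge-1$;
- $y+u-\ell$, at time $q_1+q_2$, otherwise.

Suppose the age of user 2 is unbounded. By Theorem 2 and (E2), a tail of the orbit is dense in an invariant finite union $Z$ of half-open arcs, and $Z\cap S=\emptyset$. Its visits to $K$ lie in $[-U,0)\cup[U,D)$, inside the window. If $x$ is a visit, the next visit $x'$ is therefore the first point of $R(y),R^2(y),\dots$ in $K$, where
$$y=x-1<D-1\le-U\le x'. \tag{1}$$

**Step 1: $D\le\ell\le D+U$.** Some discontinuity of $F$ is interior to $Z$. Otherwise $F$ would translate each longest component of $Z$ onto a longest component, producing periodic points. The discontinuity $-D$ lies in $S$, so $Z$ contains a neighborhood of $D$.

Points just to the right of $D$ first enter $K$ by the earliest translation in $[-\kappa,0)$. They must land in $[-U,D)$. So that translation is $-\ell$, and $\ell\le D+U$.

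For $x$ just to the left of $D$, the point $y=x-1$ lies in $K$. By (1) its first return is not $y-\ell$, so $y-\ell<-1$. Letting $x\uparrow D$ gives $\ell\ge D$.

**Step 2: successive visits satisfy $x'\equiv x-1+u\pmod\ell$.** If $y\in K$, then (1) leaves only $x'=y+u$ or $x'=y+u-\ell$. Otherwise $y\in[-1-U,-1)$, and there are two cases.

Suppose $q_1>q_2$. By Step 1, $y+\ell\in K$. Its $R$-orbit reaches $y\notin K$ at time $q_2$ and first returns to $K$ later. That return is $x'$, so $x'=y+\ell+u$ or $x'=y+u$.

Suppose $q_1\le q_2$. Since $1-U\le\kappa-\ell\le u<\kappa$ and $2U<1$, we have $y+u\in K$. An earlier entry $y+v$, at a time $t<q_1$, would have $v\ge\kappa$ by the minimality of $q_1$. Then $u-v\in(-\kappa,0)$ would be a translation occurring at time $q_1-t<q_2$, which is impossible. So $x'=y+u$.

**Step 3.** There are infinitely many visits, and they are distinct points of a bounded interval. So they take infinitely many residues modulo $\ell$. By Step 2 these residues form an irrational rotation orbit and are dense.

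Some visit $x\in[-U,D)$ therefore has a residue in $(0,\min\{U,H\})$. Since $\ell\ge D$, adding $\ell$ to that residue gives more than $D$, and subtracting $\ell$ gives less than $-U$. So $x$ equals its residue and lies in $S$, a contradiction. ∎

## Appendix E: Proof of Theorem 6

Put $g=P+1$ and $b=-d$, and let $V=J+2d$ be the length of the window. Up to a rotation of $C$, the map $F$ depends only on $(g\bmod L,\,V)$.

**Step 1: towers are transient.** A *tower* of height $n$ consists of *levels* $G_i=[t_i,t_i+1)$, $1\le i\le n$, such that:

- $t_1=D-1+g$, and $t_{i+1}=F(t_i)$ for $i<n$;
- the closures of the levels are disjoint and do not contain $D$;
- $b$ is interior to $G_n$.

The map $F$ translates $G_i$ onto $G_{i+1}$ for $i<n$. It also sends $[t_n+1,D)$ onto $[t_n+g,\,D-1+g)$, and $[D,t_n+L)$ onto $[D+g,\,t_n+L+g)$. So it maps $C\setminus G_n$ bijectively onto $C\setminus G_1$. The complement of the tower is therefore invariant.

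If $1\le V\le L-1$, every orbit leaves the tower. To see this, take $x\in G_n$ with $x<b$. Then $F(x)=F(x+1)$, so the orbit leaves unless $x+1$ lies in the next level $G_i$ to the right. In that case it returns to $G_n$ at $x-(t_i-t_n-1)$. This is a fixed positive step to the left, so it can recur only finitely often. For $x\ge b$, use $F(x)=F(x-1)$ in the same way.

Hence user 2 is starved from every initial phase whenever $S$ lies in a level.

**Step 2: constructing towers.** We use Denjoy's device of inserting arcs along an orbit. Fix $1\le n<L$ and put $m=L-n$. Take an irrational $\omega\in(0,m)$ and any $\eta\in(0,1)$.

In $\mathbb R/m\mathbb Z$, insert a unit arc $G_i$ immediately to the left of $i\omega$, for $1\le i\le n$. The new circle has length $L$. Call the old origin $D$, and place $b$ in $G_n$ at distance $\eta$ from its right end.

Off $G_n$, define a map that acts on the old points as rotation by $\omega$ and translates $G_i$ onto $G_{i+1}$. It is a translation on each side of $D$, and at $D$ it jumps over $G_1$. So it agrees there with the map $F$ having parameters
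$$g=\omega+\#\{1\le i\le n:\ i\omega\bmod m\in(0,\omega]\},$$
$$V=\eta+(-n\omega\bmod m)+\nu(\omega).$$
Here $\nu(\omega)$ counts the points $i\omega$, $1\le i<n$, in the arc from $n\omega$ to $0$. It is the number of levels inside the window.

The correspondence $(n,\omega,\eta)\mapsto(g,V)$ is injective, since $(g,V)$ determines the tower and deleting the levels recovers $\omega$. It is piecewise affine with Jacobian one, so it preserves area. Reflection gives $\nu(\omega)+\nu(m-\omega)=n-1$, and hence
$$\int_0^m\nu(\omega)\,d\omega=\frac{m(n-1)}2. \tag{2}$$

**Step 3: placing $S$ in a level.** Consider towers with $\nu\ge2$ and $V<L-2$; these have $V>2$. Each such $V$ comes from two admissible values $D=(V+J)/2$, one for each $J\in\{\lfloor V\rfloor-1,\lfloor V\rfloor\}$. Each of the two branches has $dD/dV=\frac12$.

Use the coordinates in which $b=-d$. Every level $[t,t+1)$ in the window, except possibly the first, has $t>0$. For $U\in(\lceil t\rceil,t+1)$ we then have $S=[\lceil t\rceil,U)\subset[t,t+1)$. For non-integer $t$, this interval of values of $U$ has length $\{t\}$, the fractional part of $t$.

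For fixed $\omega$ and a fixed level, $t=(\eta+J)/2+c$ with $c$ independent of $\eta$ and $J$. The two values of $J$ have opposite parity, so the level contributes the volume
$$\int_0^1\tfrac12\Big(\{\tfrac\eta2+c\}+\{\tfrac{\eta+1}2+c\}\Big)\,d\eta=\tfrac12 .$$

The excluded towers with $V\ge L-2$ occupy area at most $2L$ in the $(g,V)$ plane, and each has fewer than $L$ levels. By (2), the starved triples $(P,D,U)$ have volume at least
$$\sum_{n=1}^{L-1}\frac{L-n}2\Big(\frac{n-1}2-1\Big)-2L^2=\frac{L^3}{24}-O(L^2).$$
The total volume is $L(L-2)^2/2$, which gives the claim. ∎

## Appendix F: Proof of Theorem 7

Index the wake-ups $w_n$ and the source-2 arrivals $s_n$ so that $s_0=w_0$. Put
$$v_n=\lfloor w_n+U_n+H_n\rfloor-J,\qquad x_n=s_n-v_n .$$
Then $|v_n-w_n|<1$.

Suppose the sleep ending at $w_{n+1}$ counts $c_n$ packets not from source 1, of which $e_n$ come from sources $3,\dots,k$. Then $\lfloor w_{n+1}\rfloor=v_n+L-c_n$. Thus $v_{n+1}=v_n+L-\gamma_n$, where $\gamma_n=c_n$ if the trigger is from source 1, and $\gamma_n\in\{c_n-1,c_n\}$ otherwise. In both cases $\gamma_n\ge0$, and
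$$x_n-1+\gamma_n\le x_{n+1}\le x_n-\delta+\gamma_n .$$

We prove $-1<x_n<1+\beta$ by induction. It holds for $n=0$. If it holds for $n$, then
$$s_n+1<w_n+U_n,\qquad s_{n+1}>v_n+L-2\ge v_n+J+1>w_n+U_n+H_n. \tag{3}$$

*Lower bound.* If $s_{n+1}<w_{n+1}$, then by (3) this packet is counted and is not the trigger. So $\gamma_n\ge1$ and $x_{n+1}\ge x_n$. Otherwise $x_{n+1}\ge w_{n+1}-v_{n+1}>-1$.

*Upper bound.* Let $j\le n+1$ be the last index with $s_j\le w_j$, so that $x_j<1$. By (3), the sleeps ending at $w_{j+1},\dots,w_{n+1}$ count no source-2 packet. They lie in an interval of length at most $(n+1-j)L$. Condition 3 gives
$$x_{n+1}<1+\sum_{i=j}^n(e_i-\delta)\le1+\beta .$$

So (3) holds for all $n$. Packet $s_n$ is too late for every earlier cycle, and a source-1 packet follows it before the setup of cycle $n$ ends. It is never processed. ∎

## Appendix G: Proofs of Theorem 8 and Proposition 9

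*Theorem 8.* Ties occur only finitely often and can be ignored. After a source-1 trigger, the phases follow $F$ until one of them falls in $I=[-1,0)$, and that packet is processed. By Appendix A, this holds for every $P>0$. It suffices to show that every $F$-orbit reaches $I$ in bounded time. We adapt Keane's minimality argument [14].

Put $g=P+1$. The map $F$ sends $C\setminus I$ bijectively onto the complement of $[D-1+g,\,D+g)$. Let $E$ equal $F$ off $I$ and translate $I$ onto that arc. Then $E$ is an interval exchange whose discontinuities are among $-1$, $0$ and $D$.

By (E1), the union of the forward images of $I$ is an invariant finite union of half-open arcs, whose points reach $I$ in bounded time. Suppose its complement $Z$ is nonempty. On $Z$ the map $E=F$ is a bijection without periodic points.

A point $z\in Z\setminus\{0,D\}$ is a left endpoint of a component of $Z$ if and only if $F(z)$ is. There are finitely many left endpoints, so the orbit of any one of them meets $\{0,D\}$ both forward and strictly backward. Thus $F^n(z_1)=z_2$ for some $n\ge1$ and $z_1,z_2\in\{0,D\}$.

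This gives $nP\equiv0$ or $\pm D\pmod1$, contrary to the assumptions. So $Z$ is empty and user 2 has bounded age. Exchanging the sources and dividing time by $P$ preserves the assumptions, which handles user 1. ∎

*Proposition 9.* Let source $j$ arrive whenever $\lambda_jt+\phi_j$ is an integer. We use the Kronecker–Weyl theorem. It says that a rotation of a compact abelian group that no nontrivial character annihilates is equidistributed and visits each nonempty open set with bounded gaps.

(a) Every sleep contains an arrival, so setups end every $W+D$ time units. At those times, $(\lambda_jt+\phi_j)_j$ modulo one follows such a rotation of the $k$-torus. Source $i$ is the latest arrival on a set with nonempty interior, and its packet is then processed.

(b) At most $\lambda D+k<M$ packets arrive during setup and processing, so the server is asleep at every $M$th arrival. Up to a constant and finitely many ties, the $n$th packet of source $i$ has overall index
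$$n+\sum_{j\ne i}\lfloor n\lambda_j/\lambda_i+\psi_j\rfloor$$
for some constants $\psi_j$.

The rotation of $\mathbb Z_M\times(\mathbb R/M\mathbb Z)^{k-1}$ by $(1,(\lambda_j/\lambda_i)_{j\ne i})$ satisfies the hypothesis above. The index is divisible by $M$ on a finite union of boxes of measure $1/M$. So a fraction $1/M$ of source $i$'s packets are processed, with bounded gaps. Each is delivered $D$ after its generation, which gives the PAoI $M/\lambda_i+D$. ∎

## References

[1] J. Xu, X. Wu, Q. Huang, and P. Sun, "How should the server sleep? – Age-energy tradeoff in sleep-wake server systems," arXiv:2204.12020.

[2] J. Huang and J. Gong, "Age-energy trade-off in status update system with wake-up control," arXiv:2305.07221.

[3] J. Gong and J. Huang, "Age-energy analysis in multi-source systems with wake-up control and packet management," arXiv:2505.16073.

[4] "Age-of-information in clocked networks," arXiv:2207.05516.

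[5] M. Noroozi and M. Fidler, "A min-plus model of age-of-information with worst-case and statistical bounds," arXiv:2112.11934.

[6] S. Floyd and V. Jacobson, "On traffic phase effects in packet-switched gateways," *Internetworking: Research and Experience*, vol. 3, 1992.

[7] J. P. Keener, F. C. Hoppensteadt, and J. Rinzel, "Integrate-and-fire models of nerve membrane response to oscillatory input," *SIAM J. Appl. Math.*, vol. 41, 1981.

[8] H. Suzuki, S. Ito, and K. Aihara, "Double rotations," *Discrete Contin. Dyn. Syst.*, vol. 13, 2005.

[9] M. Boshernitzan and I. Kornfeld, "Interval translation mappings," *Ergodic Theory Dynam. Systems*, vol. 15, 1995.

[10] H. Bruin and G. Clack, "Inducing and unique ergodicity of double rotations," *Discrete Contin. Dyn. Syst.*, vol. 32, 2012.

[11] M. Artigiani, C. Fougeron, P. Hubert, and A. Skripchenko, "A note on double rotations of infinite type," arXiv:2102.11803.

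[12] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[13] N. B. Slater, "Gaps and steps for the sequence $n\theta$ mod 1," *Proc. Cambridge Philos. Soc.*, vol. 63, 1967.

[14] M. Keane, "Interval exchange transformations," *Math. Z.*, vol. 141, 1975.
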